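# A Short Proof of the Universal Property of Convolutional Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

A convolutional neural network with zero padding maps a signal of length $d$ to a signal of the same length. Hwang and Kang determined the least depth at which such networks, with kernel size three, approximate every continuous map. Their proof constructs all monomials at all output positions, with separate arguments for $d=2$, $d=3$, $d=4$ and $d\ge5$. We replace these constructions with one telescoping identity. The resulting proof treats all lengths and all continuous non-polynomial activation functions together. We also give a short proof of their theorem that $c_x+c_y+2$ channels suffice when the depth is unrestricted. The only approximation result we assume is the classical theorem for fully connected networks with one hidden layer.

**Keywords:** Convolutional Neural Network, Universal Approximation, Zero Padding, Deep Narrow Network

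## 1. Introduction

A convolutional neural network (CNN) applies the same weights at every position of its input (LeCun et al., 1998). A general continuous map, on the other hand, may prescribe unrelated functions at different output positions. To have the universal property, that is, to approximate all such maps, a CNN must tell the positions apart, and the padding at the boundary is its only general means of doing so.

Hwang and Kang (2022, Theorem 11) showed that zero padding is enough. For kernel size three and inputs of length $d$, the minimum depth is $2$ for $d\le2$, $3$ for $d=3$, and $d-1$ for $d\ge4$. Their proof first takes a smooth activation function and differentiates networks with respect to their parameters to obtain products. It then places every monomial at every output position by four constructions, chosen according to $d$. The construction for $d=4$ distinguishes four further families of monomials. The Stone–Weierstrass theorem and a mollification argument finish the proof.

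Our proof works directly with the target function $f$. Sliding $f$ along the padded input produces the sequence

$$f(x_1,\dots,x_d),\quad f(x_2,\dots,x_d,0),\quad f(x_3,\dots,x_d,0,0),\quad\dots$$

Only the first term is wanted. Every later term can also be computed one position earlier, from data already available there. The last layer can therefore shift these copies into place and subtract them. The contributions of this paper are the following.

- We derive the optimal depth from this cancellation. The upper bound is one argument for all $d$, and it uses no monomials, derivatives or mollification.
- We show that the three values of the minimum depth come from two inequalities, which give the single expression $\max\{d-1,\lceil d/2\rceil+1\}$.
- We prove the width bound $c_x+c_y+2$ (Hwang and Kang, 2022, Theorem 16), where $c_x$ and $c_y$ count the input and output channels. Horner's rule replaces the decomposition of arbitrary matrices into sums of products of Toeplitz matrices.

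## 2. Related Works

Cybenko (1989) proved the universal property of fully connected networks with one sigmoidal hidden layer, and Leshno et al. (1993) extended it to non-polynomial activation functions. Lu et al. (2017) and Hanin and Sellke (2017) studied ReLU networks of bounded width. Kidger and Lyons (2020) treated general activation functions with a register model, which stores the input and accumulates the output one neuron at a time. Section 4.4 uses their model and their difference quotients.

For CNNs, Zhou (2020) proved universality with scalar output. Petersen and Voigtlaender (2020), Yarotsky (2022) and Lin et al. (2022) studied invariant or equivariant targets. Sliding a fully connected network along the input is the idea behind the result of Petersen and Voigtlaender for circular convolutions. Cai and Tai (2026) use zero padding to isolate single pixels in continuous-time convolutional flows.

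The closest work is Hwang and Kang (2022), to whom both theorems are due. The revised version of their paper also proves the depth theorem through monomials, and we know of no other proof of it. We keep three of their ideas: carrying shifted copies of the input, obtaining positional information by shifting a constant vector, and comparing two translated inputs to rule out depth two for $d=3$. We assume none of their lemmas. Finally, Stier (2026) observed that zero padding obstructs the usual approximation of the identity by an activation function, and removed the obstruction with an extra constant channel. We use that device in Lemma 8.

## 3. Notation and Definition

We write $[a,b]$ for the set of integers from $a$ to $b$. For $x\in\mathbb R^{c\times d}$, the $j$-th channel is $x^j\in\mathbb R^d$, and the column at position $i$ is $x_i\in\mathbb R^c$. Zero padding is the convention

$$x_i=0\quad\text{for } i\notin[1,d].$$

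Concatenation of channels is denoted by $\oplus$ and the componentwise product by $\odot$. The standard basis of $\mathbb R^d$ is $e_1,\dots,e_d$, and $\mathbf 1=(1,\dots,1)\in\mathbb R^d$.

- **Shift:** For $k\in\mathbb Z$, set $(U_kx)_i:=x_{i-k}$ for $i\in[1,d]$. For $k\ge0$ we have $U_k=(U_1)^k$ and $U_{-k}=(U_{-1})^k$.

- **Zero Padding Convolutional Layer:** A layer is a map $C:\mathbb R^{c\times d}\to\mathbb R^{c'\times d}$ of the form
$$C(x)_i=W_{-1}x_{i-1}+W_0x_i+W_1x_{i+1}+\delta,\qquad W_{-1},W_0,W_1\in\mathbb R^{c'\times c},\quad\delta\in\mathbb R^{c'}.$$
Equivalently, each output channel is a linear combination of $\mathbf 1$ and the vectors $U_kx^j$ with $|k|\le1$.

- **Convolutional Neural Network:** Fix a continuous activation function $\sigma:\mathbb R\to\mathbb R$, applied entrywise. A CNN of depth $N$ is a composition
$$C_N\circ\sigma\circ C_{N-1}\circ\cdots\circ\sigma\circ C_1$$
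of $N$ layers. It has width at most $w$ if each of $C_1,\dots,C_{N-1}$ has at most $w$ output channels. The set of CNNs of depth $N$ and arbitrary width, with $c$ input and $c'$ output channels, is $\Sigma^N_{c,c'}$.

- **Positionwise Evaluation:** For arrays $u,\dots,v$ with $d$ positions and a real-valued function $\phi$, define $\phi[u,\dots,v]\in\mathbb R^d$ by
$$\phi[u,\dots,v]_i:=\phi(u_i,\dots,v_i),\qquad i\in[1,d].$$

## 4. Main Theorem

### 4.1 Problem Formulation

Let $K\subset\mathbb R^{c\times d}$ be compact. All closures are taken in the uniform norm on $K$. A set of CNNs has the *universal property* if it is dense in $C(K,\mathbb R^{c'\times d})$ for every such $K$. We use the following classical result.

**Theorem 1** (Leshno et al., 1993; see also Pinkus, 1999, Theorem 3.1) *Let $\sigma$ be continuous and not a polynomial, and let $L\subset\mathbb R^m$ be compact. Then the functions $y\mapsto\sigma(a\cdot y+b)$, with $a\in\mathbb R^m$ and $b\in\mathbb R$, span a dense subspace of $C(L,\mathbb R)$.*

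This is the case $d=1$ of the problem, in which weight sharing and padding play no role. The original proof also draws on Leshno et al. (1993).

In Sections 4.2 and 4.3, $\sigma$ is continuous and not a polynomial, as in the proof of Hwang and Kang. Polynomials must be excluded, because at a fixed depth they produce only polynomial maps of bounded degree.

### 4.2 Lemmas

Define

$$V_n:=\overline{\Sigma^n_{c,1}}\subset C(K,\mathbb R^d).$$

Networks of equal depth can be run side by side on separate channels, and the last layer can concatenate their outputs or combine them linearly. Hence $V_n$ is a closed vector space, and $\Sigma^n_{c,c'}$ is dense as soon as $V_n=C(K,\mathbb R^d)$. The bias of the last layer gives $\mathbf 1\in V_n$. We identify an expression in $x$ with the function on $K$ that it defines.

**Lemma 2** *For every $n\ge1$, the following hold.*

1. *If $u^1,\dots,u^m\in V_n$, $\phi\in C(\mathbb R^m,\mathbb R)$ and $|k|\le1$, then $U_k\,\phi[u^1,\dots,u^m]\in V_{n+1}$.*
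2. *$V_n$ contains $U_kx^j$ for $|k|\le n$ and $j\in[1,c]$, and it contains $U_k\mathbf 1$ for $|k|\le n-1$.*

**Proof**

1. If $u\in\Sigma^n_{c,1}$, then $U_k\sigma(u)\in\Sigma^{n+1}_{c,1}$. Since $\sigma$ is uniformly continuous on bounded sets, $u\in V_n$ implies $U_k\sigma(u)\in V_{n+1}$. Taking $u=\sum_la_lu^l+b\mathbf 1$ proves the claim for $\phi(y)=\sigma(a\cdot y+b)$. By Theorem 1, linear combinations of these functions approximate any continuous $\phi$ uniformly on the compact set
$$\{(u^1(x)_i,\dots,u^m(x)_i):x\in K,\ i\in[1,d]\}.$$
The claim follows because $V_{n+1}$ is a closed vector space.

2. For $n=1$, this is the definition of a layer. The induction step is the first statement with $\phi(y)=y$. ∎

The next lemma is the cancellation described in the introduction. We regard a function on $\mathbb R^{c\times d}$ as a function of the $d$ columns.

**Lemma 3** *For $f:\mathbb R^{c\times d}\to\mathbb R$ and $t\in[1,d]$, put*

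$$\begin{aligned}
P_t&:=(U_{t-1}\mathbf 1)\odot f[U_{t-1}x,\,U_{t-2}x,\,\dots,\,U_{t-d}x],\\
Q_t&:=(U_{t-1}\mathbf 1)\odot f[U_{t-2}x,\,\dots,\,U_{t-d}x,\,0].
\end{aligned}$$

*Then*

$$f(x)\,e_t=P_t-U_1Q_t.\tag{1}$$

**Proof** For $r\ge0$, let $f_r:=f(x_{r+1},\dots,x_{r+d})$, so that $f_0=f(x)$. The vector $U_{t-1}\mathbf 1$ is zero before position $t$ and one from position $t$ onward. At a position $t+r\in[t,d]$, we have $(U_{t-i}x)_{t+r}=x_{r+i}$. Thus $P_t$ has the entry $f_r$ there. The entry of $Q_t$ is $f(x_{r+2},\dots,x_{r+d},0)$, which equals $f_{r+1}$ because $x_{r+d+1}=0$. Therefore

$$\begin{aligned}
P_t&=(0,\dots,0,\ f_0,\ f_1,\dots,f_{d-t}),\\
U_1Q_t&=(0,\dots,0,\ \ 0\,,\ f_1,\dots,f_{d-t}),
\end{aligned}$$

with $f_0$ at position $t$. Subtracting gives (1). ∎

### 4.3 The Minimum Depth for the Universal Property

We first rule out the depths that are too small.

**Proposition 4** *Suppose that $K$ contains a neighborhood of the origin. If $N=1$, or $N\le d-2$, or $(d,N)=(3,2)$, then $\Sigma^N_{c,c'}$ is not dense in $C(K,\mathbb R^{c'\times d})$.*

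**Proof** Let $F\in\Sigma^N_{c,c'}$, and let $y$ range over a small ball around $0\in\mathbb R^c$.

- If $N=1$, then $F$ is affine.
- If $N\le d-2$, then $F(0,\dots,0,y)_1$ is independent of $y$, since $F(x)_1$ depends only on $x_1,\dots,x_{N+1}$.
- If $(d,N)=(3,2)$, write $F=C_2\circ\sigma\circ C_1$. The map $\sigma\circ C_1$ sends $(0,y,0)$ and $(0,0,y)$ to arrays of the form $(p,q,*)$ and $(o,p,q)$, where $o$ is independent of $y$. With $W_{-1}$ taken from $C_2$, the difference $F(0,0,y)_2-F(0,y,0)_1=W_{-1}o$ is independent of $y$.

Each of these properties passes to uniform limits. The map whose entries all equal $(x_d^1)^2$ has none of them. ∎

For the upper bound, we count the layers needed to evaluate (1).

**Proposition 5** *If $n\ge d-2$ and $2n\ge d$, then $V_{n+1}=C(K,\mathbb R^d)$ for every compact $K$.*

**Proof** Continuous functions on $K$ extend continuously to $\mathbb R^{c\times d}$ by the Tietze theorem. It therefore suffices to show that $f(x)e_t\in V_{n+1}$ for all $f\in C(\mathbb R^{c\times d},\mathbb R)$ and $t\in[1,d]$.

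Reversing the order of the input and output positions turns a CNN into a CNN of the same depth, with $W_{-1}$ and $W_1$ exchanged in every layer. Since $K$ and $f$ are arbitrary, we may assume $t\le\lceil d/2\rceil$. In particular, $t\le n$.

Suppose first that $t\ge d-n$. Both $P_t$ and $Q_t$ are continuous positionwise functions of

$$U_{t-1}\mathbf 1\qquad\text{and}\qquad U_kx^j\quad(t-d\le k\le t-1,\ \ j\in[1,c]).$$

These arguments lie in $V_n$ by Lemma 2(2), because $t-1\le n-1$ and $d-t\le n$. By Lemma 2(1), $P_t$ and $U_1Q_t$ lie in $V_{n+1}$, and so does their difference $f(x)e_t$.

Otherwise $t<d-n\le2$, so $t=1$ and $d=n+2$. Then $2n\ge d$ gives $n\ge2$, so the preceding paragraph applies to position $2$. Apply $U_{-1}$ to (1) for that position. Since $U_{-1}U_1$ just replaces the last entry by zero,

$$f(x)\,e_1=U_{-1}P_2-(U_{-1}\mathbf 1)\odot Q_2.$$

The only new argument is $U_{-1}\mathbf 1$, which lies in $V_n$ because $n\ge2$. By Lemma 2(1), both terms lie in $V_{n+1}$. ∎

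**Remark 6** The longest case of the original proof is $d=4$, $n=2$. If $0\in K$, every $u\in V_2$ satisfies $u(0)_2=u(0)_3$. Hence $e_2\notin V_2$, and the second position cannot be selected by multiplying by $e_2$. Identity (1) needs only the one-sided mask $U_1\mathbf 1=(0,1,1,1)$:

$$
\begin{pmatrix}0\\ f(x_1,x_2,x_3,x_4)\\0\\0\end{pmatrix}
=\begin{pmatrix}0\\ f(x_1,x_2,x_3,x_4)\\ f(x_2,x_3,x_4,0)\\ f(x_3,x_4,0,0)\end{pmatrix}
-U_1\begin{pmatrix}0\\ f(x_2,x_3,x_4,0)\\ f(x_3,x_4,0,0)\\ f(x_4,0,0,0)\end{pmatrix}.
$$

The two propositions give the depth theorem.

**Theorem 7** *Let $\sigma$ be continuous and not a polynomial, and let $c,c',d\ge1$. The minimum depth for the universal property is*

$$N_d=\max\{d-1,\lceil d/2\rceil+1\}=\begin{cases}2&\text{if }d=1,2,\\3&\text{if }d=3,\\d-1&\text{if }d\ge4.\end{cases}$$

*More precisely, if $N\ge N_d$, then $\overline{\Sigma^N_{c,c'}}=C(K,\mathbb R^{c'\times d})$ for every compact $K\subset\mathbb R^{c\times d}$. If $N<N_d$, this equality fails for every compact $K$ containing a neighborhood of the origin.*

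**Proof** If $N\ge N_d$, apply Proposition 5 with $n=N-1$ and concatenate $c'$ networks. Every $N<N_d$ falls under one of the cases of Proposition 4. ∎

### 4.4 A Sufficient Width for the Universal Property

In this section $\sigma$ is continuous and has a nonzero derivative at some point $\alpha$. This is weaker than the regularity used by Hwang and Kang (2022, Lemmas 2 and 3). Let $K\subset\mathbb R^{c_x\times d}$ be compact, and put $m:=c_x+c_y+1$. Call a map on $K$ *reachable* if it is a uniform limit of CNNs of width at most $m+1$ and arbitrary depth. A uniform limit of reachable maps is reachable.

For $I\subset[1,m]$, let $\tilde\sigma_I$ apply $\sigma$ to the channels in $I$ and leave the others unchanged.

**Lemma 8** *If $u:K\to\mathbb R^{m\times d}$ is reachable, then so is $C\circ\tilde\sigma_I\circ u$, for every $I\subset[1,m]$ and every layer $C$ with $m$ input channels.*

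**Proof** Since $C\circ\tilde\sigma_I$ is uniformly continuous on bounded sets, we may assume that $u$ is a CNN of width at most $m+1$. For $h\ne0$, modify its last layer to output $m+1$ channels: $u^j$ for $j\in I$, $\alpha\mathbf 1+hu^j$ for $j\notin I$, and the constant $\alpha\mathbf 1$. Now apply $\sigma$. The $m$ vectors

$$\sigma(u^j)\quad(j\in I),\qquad\qquad\frac{\sigma(\alpha\mathbf 1+hu^j)-\sigma(\alpha\mathbf 1)}{h\,\sigma'(\alpha)}\quad(j\notin I)\tag{2}$$

are linear combinations of the resulting channels. Forming them and applying $C$ is therefore a single layer, so we obtain a CNN of width at most $m+1$. As $h\to0$, the quotient in (2) tends to $u^j$ uniformly on $K$, because $u^j$ is bounded. ∎

The constant channel is there because $U_{\pm1}\mathbf 1$ is not a multiple of $\mathbf 1$ when $d\ge2$. The term $\sigma(\alpha)$ therefore cannot in general be absorbed into the bias of $C$ (compare Stier, 2026).

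**Theorem 9** *Let $\sigma$ be continuous and not a polynomial, with a nonzero derivative at some point. For every compact $K\subset\mathbb R^{c_x\times d}$, the CNNs of width at most $c_x+c_y+2$ are dense in $C(K,\mathbb R^{c_y\times d})$.*

**Proof** We work with states $x\oplus y\oplus z$ having $m$ channels. Here $x$ is the input, $y$ has $c_y$ channels, and $z$ is a single channel. The initial state $x\oplus0\oplus0$ is reachable. By Lemma 8, a state remains reachable when we apply a layer to it or replace $z$ by $\sigma(z)$.

Let $a_1,\dots,a_d\in\mathbb R^{c_x}$, $b,\lambda\in\mathbb R$, $k\in[1,c_y]$ and $t\in[1,d]$, and set $s:=\sigma(\sum_ia_i\cdot x_i+b)$. Starting from $z=0$, perform the following steps.

1. For $i=1,\dots,d$, replace $z$ by $U_1z+\sum_ja_i^jx^j$. This is Horner's rule: by induction, $z_i=a_1\cdot x_1+\dots+a_i\cdot x_i$ after the $i$-th update.
2. Add $b\mathbf 1$ to $z$, and then replace $z$ by $\sigma(z)$. Now $z_d=s$.
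3. Apply $U_{-1}$ to $z$ a total of $d-1$ times, which leaves $se_1$. Then apply $U_1$ a total of $t-1$ times, which gives $se_t$.
4. Add $\lambda z$ to $y^k$ and reset $z$ to zero.

The net effect is to add $\lambda s$ to the single entry $y^k_t$. By Theorem 1, finitely many repetitions bring every entry of $y$ as close as desired to the corresponding entry of a given continuous target, uniformly on $K$. One more application of Lemma 8, with the layer that outputs $y$, finishes the proof. ∎

**Remark 10** The revised version of Hwang and Kang (2022) also admits polynomial $\sigma$ of degree at least two. The proof above extends to this case. Choose $\alpha$ with $\sigma'(\alpha)\sigma''(\alpha)\ne0$. In the proof of Lemma 8, take $I=\emptyset$ and let the extra channel be $\alpha\mathbf 1-hz$. A layer with $W_{\pm1}=0$ can supply $\sigma(\alpha)$ through its bias. It can thus output the quotients (2) for the channels of $x$ and $y$, together with the second difference used by Kidger and Lyons (2020),

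$$\frac{\sigma(\alpha\mathbf 1+hz)+\sigma(\alpha\mathbf 1-hz)-2\sigma(\alpha)\mathbf 1}{h^2\sigma''(\alpha)},$$

which tends uniformly to $z\odot z$. So squaring $z$ preserves reachability. Since $(1+2^{-l}\xi)^{2^l}\to e^\xi$ uniformly on bounded sets, replacing $z$ by $\exp(z)$ preserves it too. The proof of Theorem 9 now applies with $\exp$ in place of $\sigma$ in the definition of $s$ and in step 2.

**Remark 11** Some regularity beyond continuity is needed in Theorem 9. Let $\sigma$ be the Cantor function, extended by constants. It is constant on the middle third of every triadic interval, so every bounded interval has a subinterval of relative length at least $1/18$ on which $\sigma$ is constant. Take $d=c_x=c_y=1$. Treating the first-layer channels one at a time shows that a network of width at most $w$ and depth at least two is constant on a subinterval of the unit interval of length $18^{-w}$. Networks of depth one are affine. Hence no fixed width suffices to approximate $\xi\mapsto\xi^2$.

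## 5. Conclusion

We gave short proofs of the depth and width theorems of Hwang and Kang. The depth theorem rests on the identity $f(x)e_t=P_t-U_1Q_t$, and its two conditions have direct meanings. The inequality $n\ge d-2$ lets every interior position see the whole input before the last layer. The inequality $2n\ge d$ lets a one-sided mask reach every position from the nearer boundary. The width theorem needs one working channel and one constant channel in addition to the input and the output. We have not addressed the optimal width, or the optimal depth for larger kernels and higher-dimensional grids.

## References

Yongqiang Cai and Xue-Cheng Tai. Universal approximation by neural flows with separation structure. *arXiv:2612.39034*, 2026.

George Cybenko. Approximation by superpositions of a sigmoidal function. *Mathematics of Control, Signals and Systems*, 2(4):303–314, 1989.

Boris Hanin and Mark Sellke. Approximating continuous functions by ReLU nets of minimal width. *arXiv:1710.11278*, 2017.

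Geonho Hwang and Myungjoo Kang. Universal property of convolutional neural networks. *arXiv:2211.09983*, 2022. Revised as *Universal approximation property of fully convolutional neural networks with zero padding*. Statement numbers cited here refer to the version with the original title.

Patrick Kidger and Terry Lyons. Universal approximation with deep narrow networks. In *Conference on Learning Theory*, PMLR 125:2306–2327, 2020.

Yann LeCun, Léon Bottou, Yoshua Bengio, and Patrick Haffner. Gradient-based learning applied to document recognition. *Proceedings of the IEEE*, 86(11):2278–2324, 1998.

Moshe Leshno, Vladimir Ya. Lin, Allan Pinkus, and Shimon Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, 6(6):861–867, 1993.

Ting Lin, Zuowei Shen, and Qianxiao Li. On the universal approximation property of deep fully convolutional neural networks. *arXiv:2211.14047*, 2022.

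Zhou Lu, Hongming Pu, Feicheng Wang, Zhiqiang Hu, and Liwei Wang. The expressive power of neural networks: A view from the width. In *Advances in Neural Information Processing Systems*, volume 30, 2017.

Philipp Petersen and Felix Voigtlaender. Equivalence of approximation by convolutional neural networks and fully-connected networks. *Proceedings of the American Mathematical Society*, 148:1567–1581, 2020.

Allan Pinkus. Approximation theory of the MLP model in neural networks. *Acta Numerica*, 8:143–195, 1999.

Julian Stier. Trading width for depth: Exact and approximate serialization of shallow neural networks into deep narrow networks, with an extension to convolutional architectures. *arXiv:2612.05557*, 2026.

Dmitry Yarotsky. Universal approximations of invariant maps by neural networks. *Constructive Approximation*, 55(1):407–474, 2022.

Ding-Xuan Zhou. Universality of deep convolutional neural networks. *Applied and Computational Harmonic Analysis*, 48(2):787–794, 2020.
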